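\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=16cm,height=24cm,top=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{frontmatter}
\title{Well-posedness uniform over all passive liners and stochastic optimization for turbofan noise reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of an acoustic liner leads to a Helmholtz equation whose wavenumber is random and whose boundary impedance is the control. At a fixed wavenumber, surface waves can make the solution arbitrarily large as the impedance varies. We prove that on every bounded Lipschitz domain in three dimensions the $L^2$ stability constant nevertheless satisfies a tail bound in the wavenumber that does not depend on the liner. The bound covers all passive, locally reacting liners, including graded, lossless, and frequency-dependent ones, with no restriction on the size of the impedance. It fails in dimension four and higher, in every Sobolev norm of positive order, and for nonlocal liners. As a consequence, the acoustic pressure is continuous in probability on the closed impedance half-plane, and the conditional value-at-risk attains its minimum there without any stability assumption.
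\end{abstract}

\begin{keyword}
stochastic Helmholtz equation \sep passive impedance \sep surface waves \sep Lipschitz domain \sep conditional value at risk
\end{keyword}
\end{frontmatter}

\section{Introduction}

Lining the nacelle is a standard way to reduce the fan noise of a turbofan engine. In a simulation, the liner enters the Helmholtz equation through its impedance factor $\xi=\xi_{\rm r}+i\xi_{\rm i}$, and the designer looks for the value of $\xi$ that leaves the least acoustic energy. Yang and Gunzburger \cite{YG} let the wavenumber $k$ and the source amplitude be random, and they minimize the conditional value-at-risk (CVaR) of the squared $L^2$ norm of the pressure.

Theorem~1 of \cite{YG} gives unique solvability for every $k>0$ and $\xi_{\rm r}>0$, without a bound on the solution. A bound with constants depending on $\xi$ is then taken as an assumption, and is checked under geometric conditions from \cite{Het}. Theorem~2 of \cite{YG} deduces the existence of an optimal impedance by the method of \cite{KS}. The admissible set is not specified there, and the proof treats sequences of impedances whose limit still satisfies $\xi_{\rm r}>0$. A minimizing sequence may, however, approach the boundary of this half-plane. The point $\xi=0$, which the regularization favors, is the difficult one. Near it the liner supports surface waves of arbitrarily short wavelength \cite{Rie}, and the number of resonances in a fixed band of wavenumbers is unbounded.

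Much is known about the dependence of the solution on $k$. Sharp estimates for a smooth, fully absorbing boundary are proved in \cite{BSW}, and exponential estimates for mixed conditions on smooth domains in \cite{CR}. Closest to the present work is the theorem of Lafontaine, Spence, and Wunsch \cite{LSW} that, outside a set of wavenumbers of small measure, the cut-off resolvent of a scattering problem in $\R^n$ is $O(k^{5n/2+\epsilon})$. Chandler-Wilde and Sadeghi lower the exponent to $2n+\epsilon$ for sound-soft obstacles; see \cite[(2.16)]{CWS}. On the design side, optimal distributions of a given absorbing material over a frequency range are studied in \cite{MMR}, where the boundary coefficients stay bounded. We are not aware of an estimate up to the boundary that is uniform over passive impedances, even constant ones.

In this paper we prove such an estimate. Let $R(k)$ be the solution operator on a bounded Lipschitz domain $D\subset\R^3$, and let $\PP_K$ denote probability when $k$ is uniformly distributed on $[K,2K]$. (The experiments in \cite{YG} use $K=5$.) Theorem~\ref{thm:main} shows that
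\begin{equation}\label{eq:intro}
\PP_K\big\{k^2\norm{R(k)}_{L^2(D)\to L^2(D)}>t\big\}\le C\,\frac{K^3}{t}\qquad(K\ge1,\ t>0),
\end{equation}
where \emph{$C$ depends only on $D$}. The impedance may be any passive law that depends measurably on position and causally on frequency, and the Dirichlet part of the boundary may be any set of positive area. Theorem~\ref{thm:opt} then gives a bound for the value-at-risk that is independent of $\xi$, continuity in probability up to $\xi=0$, and the existence of an optimal impedance in the closed half-plane.

Dimension three is critical for \eqref{eq:intro}. Surface waves of wavelength $\ell$ produce about $\ell^{-2}$ resonances in a fixed band, and each has a fraction of about $\ell^2$ of its energy in the $L^2$ norm. Every dyadic length scale can therefore contribute an amount of order one. The main step of the proof shows that a \emph{local} boundary condition cannot resonate at many length scales in the same place (Lemma~\ref{lem:pack} and Proposition~\ref{prop:key}). The other tools are known: auxiliary fields for passive media \cite{FS}, weak-type estimates for resolvents as used in \cite{AENSS}, and the flatness of a Lipschitz graph at most positions and scales \cite{Dor}.

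Section~\ref{sec:problem} sets up the optimization problem and the class of liners. Section~\ref{sec:modal} derives a modal expansion for lossless liners. The examples in Section~\ref{sec:examples} show which uniform estimates are false. The theorems are stated and proved in Section~\ref{sec:analysis}.

\section{The stochastic optimization problem}\label{sec:problem}

Let $D\subset\R^3$ be a bounded connected Lipschitz domain with boundary $\Gamma$, and let the fan $\Gamma_1\subset\Gamma$ be a measurable set of positive area. The acoustic pressure satisfies
\begin{equation}\label{eq:state}
\left\{\begin{array}{ll}
-\Delta p-k^2p=0&\text{in }D\\[0.1cm]
p=\mu g&\text{on }\Gamma_1\\[0.1cm]
\partial_{\mathbf n}p+ik\eta p=0&\text{on }\Gamma\setminus\Gamma_1,
\end{array}\right.
\end{equation}
where $\eta$ is the admittance. The random vector $\vartheta=[k,\Re\mu,\Im\mu]$ has a density $\rho$ on a bounded set $\Lambda\subset\R^+\times\R^2$.

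We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(D)$, and $\norm{\cdot}_1$ and $\norm{\cdot}_\Gamma$ for the norms of $H^1(D)$ and $L^2(\Gamma)$. Let $V_0=\{\phi\in H^1(D;\C):\phi|_{\Gamma_1}=0\}$, with antidual $V_0'$. The form
\[
a_k(u,\phi)=(\nabla u,\nabla\phi)-k^2(u,\phi)+ik\int_\Gamma\eta\,u\overline\phi
\]
defines an operator $\A_k:V_0\to V_0'$, and we put $R(k)=\A_k^{-1}$ when the inverse exists. The trace maps $H^1(D)$ boundedly into $H^{1/2}(\Gamma)\subset L^4(\Gamma)$ and compactly into $L^2(\Gamma)$. Hence $\A_k$ is norm-continuous in $(k,\eta)\in\C\times L^2(\Gamma)$. Approximating $\eta$ by bounded functions, we also see that $\A_k$ is a compact perturbation of an isomorphism.

The model of \cite{YG} is
\begin{equation}\label{eq:YG}
\eta=1/\xi\ \text{ on the liner }\Gamma_2,\qquad \eta=1\ \text{ on the far-field boundary }\Gamma_4,\qquad\eta=0\ \text{ elsewhere},
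\end{equation}
where $\Gamma_1,\Gamma_2,\Gamma_4$ are disjoint and measurable. For this model we assume that $\Gamma_4$ has nonempty interior in $\Gamma$, and that $g$ is the trace on $\Gamma_1$ of some $G\in H^1(D)$ that vanishes on $\Gamma_2\cup\Gamma_4$. Such a $G$ exists for every $H^{1/2}$ datum if the fan is at a positive distance from $\Gamma_2\cup\Gamma_4$, as it is in \cite{YG}. The control ranges over the compact subset
\[
\Xi=\{\xi\in\C:\xi_{\rm r}\ge0\}\cup\{\infty\}
\]
of the Riemann sphere. Here $\xi=\infty$ is the hard wall. The value $\xi=0$ means $p=0$ on $\Gamma_2$, and in that case $\Gamma_2$ is added to $\Gamma_1$ in the definition of $V_0$.

The argument of \cite[Theorem~1]{YG} shows that $R(k)$ exists for all $\xi\in\Xi$ and $k>0$. Indeed, if $\A_ku=0$, then $\Im a_k(u,u)=0$ forces the Cauchy data of $u$ to vanish on $\Gamma_4$, and unique continuation gives $u=0$. Thus
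\begin{equation}\label{eq:lift}
p(\cdot,\vartheta;\xi)=\mu\big(G+R(k)F_k\big),\qquad F_k(\phi)=-(\nabla G,\nabla\phi)+k^2(G,\phi).
\end{equation}

\subsection{The conditional value-at-risk measure}

Fix $\beta\in(0,1)$, $\gamma\ge0$, and a scaling constant $\gamma_{\rm p}>0$, and set $X_\xi(\vartheta)=\norm{p(\cdot,\vartheta;\xi)}^2/\gamma_{\rm p}$. The value-at-risk $\mathrm{VaR}_\beta[X_\xi]$ is the least $\alpha$ with $P[X_\xi\le\alpha]\ge\beta$. In the formulation of Rockafellar and Uryasev \cite{RU}, the regularized CVaR problem of \cite{YG} is to minimize
\begin{equation}\label{eq:J}
J(\xi,\alpha)=\frac12\Big[\alpha+\frac1{1-\beta}\int_\Lambda[X_\xi(\vartheta)-\alpha]^+\rho(\vartheta)\,d\vartheta\Big]+\frac\gamma2|\xi|^2 .
\end{equation}
At $\xi=\infty$ the last term is $+\infty$ if $\gamma>0$ and $0$ if $\gamma=0$.

\subsection{Passive liner models}

Let $\C_-=\{\Im k<0\}$. A \emph{passive law} is a function $\eta(x,k)$ on $\Gamma\times\C_-$, measurable in $x$ and holomorphic in $k$, such that
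\begin{itemize}
\item $\Re\eta\ge0$ and $\eta(\cdot,-i)\in L^2(\Gamma)$;
\item for almost every $k>0$, the limit $\eta(\cdot,k)=\lim_{\tau\downarrow0}\eta(\cdot,k-i\tau)$ exists in $L^2(\Gamma)$.
\end{itemize}
Every $k$-independent $\eta\in L^2(\Gamma)$ with $\Re\eta\ge0$ is a passive law. So is the resonator model $1/\eta=R_0+ikm-i\cot(kL)$, with measurable resistance $R_0(x)\ge c>0$, mass $m(x)\ge0$, and depth $L(x)>0$.

By the Schwarz--Pick lemma, a holomorphic function $f$ on $\C_-$ with $\Re f\ge0$ satisfies
\begin{equation}\label{eq:pick}
|f(k)|\le C(k)\,|f(-i)|.
\end{equation}
Hence $\eta(\cdot,k)\in L^2(\Gamma)$ for all $k\in\C_-$. For these $k$ the operator $R(k)$ exists, because
\[
\Im\big(k^{-1}a_k(u,u)\big)\ge|\Im k|\,\big(|k|^{-2}\norm{\nabla u}^2+\norm u^2\big).
\]
We call a passive law \emph{elementary} if
\begin{equation}\label{eq:elem}
\eta(x,k)=i\Big(\sigma(x)+\sum_{m=1}^M\frac{b_m(x)^2}{k^{-1}-\omega_m}\Big)
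\end{equation}
with real functions $\sigma,b_m\in L^\infty(\Gamma)$ and real constants $\omega_m$. Such a liner is lossless.

\begin{lem}\label{lem:dense}
For every passive law $\eta$ there are elementary laws $\eta_n$ such that $\eta_n(\cdot,k)\to\eta(\cdot,k)$ in $L^2(\Gamma)$ for all $k\in\C_-$.
\end{lem}

\begin{proof}
Let $\mathcal P$ be the set of holomorphic $f$ on $\C_-$ with $\Re f\ge0$, equipped with a metric for locally uniform convergence. In the variable $\lambda=1/k$, the Herglotz--Nevanlinna formula reads
\[
if=c_0+c_1\lambda+\int_\R\Big(\frac{1+\omega^2}{\omega-\lambda}-\omega\Big)d\nu(\omega),
\]
with $c_0\in\R$, $c_1\ge0$, and $\nu$ a finite positive measure. The integrand tends to $\lambda$ as $|\omega|\to\infty$. Riemann sums therefore show that the functions \eqref{eq:elem} with constant rational coefficients are dense in $\mathcal P$. List them as $f_0=0,f_1,\dots$.

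Let $\eta_n(x,\cdot)$ be the first function nearest to $\eta(x,\cdot)$ among those $f_j$, $j\le n$, for which $|f_j(-i)|\le|\eta(x,-i)|+1$. This choice is measurable and takes finitely many values, so $\eta_n$ is elementary. It converges to $\eta$ pointwise, and \eqref{eq:pick} allows dominated convergence.
\end{proof}

\section{A modal expansion for lossless liners}\label{sec:modal}

Let $\eta$ be the elementary law \eqref{eq:elem}. We attach an auxiliary field $q^m$ to each of its poles, as is usual for dispersive media \cite{FS}. Let $\mathcal H=V_0\times L^2(D)\times L^2(\Gamma)^M$, with squared norm $\norm{\nabla u}^2+\norm w^2+\norm q_\Gamma^2$. Define
\[
T(u,w,q)=\big(\tilde u,\ u,\ (b_mu+\omega_mq^m)_{m=1}^M\big),
\]
where $\tilde u\in V_0$ solves
\[
(\nabla\tilde u,\nabla\phi)=(w,\phi)+\int_\Gamma(\sigma u+b\cdot q)\overline\phi\qquad\forall\phi\in V_0.
\]
The operator $T$ is bounded and self-adjoint, and it commutes with complex conjugation. It is a compact perturbation of $\mathrm{diag}(0,0,\omega_1,\dots,\omega_M)$, so its spectrum is countable. Hence $\mathcal H$ has an orthonormal basis of real eigenvectors. We denote those with nonzero eigenvalue by $\Phi_j=(u_j,w_j,q_j)$, and their eigenvalues by $1/k_j$.

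For real $v,\phi\in H^1(D)$ with $\Delta v\in L^2(D)$, let
\[
N(v,\phi)=(\nabla v,\nabla\phi)+(\Delta v,\phi)
\]
be the weak normal derivative of $v$ tested with $\phi$.

\begin{lem}\label{lem:modal}
We have $w_j=k_ju_j$ and $-\Delta u_j=k_j^2u_j$. Moreover:

{\rm(a)} If $k\in\C_-$, $f\in V_0$, $h\in L^2(D)$, and $F(\phi)=(\nabla f,\nabla\phi)+k(h,\phi)$, then
\begin{equation}\label{eq:expansion}
kR(k)F=S(k)(f,h):=\sum_j\frac{k}{k_j-k}\,\big\langle(f,h,0),\Phi_j\big\rangle_{\mathcal H}\,w_j .
\end{equation}

{\rm(b)} For every real Lipschitz function $\psi$ on $\overline D$ and all $j,l$,
\begin{equation}\label{eq:local}
N(u_j,u_l\psi)+\int_\Gamma q_j\cdot q_l\,\psi=\frac{k_j}{k_l}\Big(N(u_l,u_j\psi)+\int_\Gamma q_j\cdot q_l\,\psi\Big).
\end{equation}
\end{lem}

\begin{proof}
The equation $T\Phi_j=k_j^{-1}\Phi_j$ gives $w_j=k_ju_j$, $-\Delta u_j=k_j^2u_j$, and
\[
k_j^{-1}N(u_j,\phi)=\int_\Gamma(\sigma u_j+b\cdot q_j)\phi\quad\text{for real }\phi\in V_0,\qquad b_mu_j=(k_j^{-1}-\omega_m)q_j^m .
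\]
Both $u_l\psi$ and $u_j\psi$ lie in $V_0$. Therefore
\[
k_j^{-1}N(u_j,u_l\psi)-k_l^{-1}N(u_l,u_j\psi)=\int_\Gamma(u_l\,b\cdot q_j-u_j\,b\cdot q_l)\psi=(k_l^{-1}-k_j^{-1})\int_\Gamma q_j\cdot q_l\,\psi,
\]
which is (b).

For (a), let $(U,W,q)=(k^{-1}-T)^{-1}(f,h,0)$. Then $W=k(U+h)$ and $q^m=b_mU/(k^{-1}-\omega_m)$, and the remaining equation is $k^{-1}a_k(U,\phi)=F(\phi)$. So $kR(k)F=U$, which is the second component of $T(k^{-1}-T)^{-1}(f,h,0)$. Expanding this vector in eigenvectors gives \eqref{eq:expansion}.
\end{proof}

The coefficients of the liner do not appear in \eqref{eq:local}. This identity is the form in which we use that the boundary condition is local.

\section{Examples for a box-shaped duct}\label{sec:examples}

In this section the dimension is $d\ge3$. Let $D=Q\times(0,1)$, where $Q\subset\R^{d-1}$ is the box whose Dirichlet eigenvalues are
\[
\nu_m^2=\sum_{i=1}^{d-1}2^{(i-1)/(d-1)}m_i^2,\qquad m_i=1,2,\dots.
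\]
Let $\phi_m$ be the normalized eigenfunctions. For $m\ne m'$, the number $\nu_m^2-\nu_{m'}^2$ is a nonzero algebraic integer, so the product of its conjugates has modulus at least one. It follows that the eigenvalues are simple and that those below $\nu^2$ are at least $c\nu^{-2(d-2)}$ apart.

We use the model \eqref{eq:YG} with $\Gamma_1=\partial Q\times(0,1)$, $\Gamma_2=Q\times\{0\}$, $\Gamma_4=Q\times\{1\}$, and $\xi=-i/\sigma$, where $\sigma>0$ is large.

\begin{prop}\label{prop:examples}
{\rm(a)} For $0\le s\le1$,
\[
\sup_{t>0}\ t\,\PP_1\big\{\norm{R(k)}_{L^2\to H^s}>t\big\}\ge c\,\sigma^{d-3+s}.
\]

{\rm(b)} Let $d=3$ and $s=0$. If multiplication by $1/\xi$ is replaced by $iB$, the supremum in {\rm(a)} is unbounded as $B$ ranges over the self-adjoint operators of finite rank on $L^2(\Gamma_2)$.

{\rm(c)} Let $d=3$, $g=\sin\pi x_3$, and $\mu=1$. As $\sigma\to\infty$, we have $\int_1^2\norm p^2dk\to\infty$, and $\limsup\norm p=\infty$ for every fixed $k\in[1,2]$.
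\end{prop}

\begin{proof}
Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1/2]$, and equal to $0$ near $1$. The function $v_m=\phi_m(x')\chi(x_d)e^{-k\sigma x_d}$ satisfies all the homogeneous boundary conditions. Put $\kappa_m=\nu_m/\sqrt{1+\sigma^2}$. If $k,\kappa_m\in[1,2]$, then
\begin{equation}\label{eq:quasi}
\norm{(\Delta+k^2)v_m}\le C\big(\sigma^2|k-\kappa_m|+e^{-\sigma/3}\big)\norm{v_m},\qquad\norm{v_m}_{H^s}\ge c\,\sigma^s\norm{v_m}.
\end{equation}
The second inequality follows by projecting onto $\phi_m$ and rescaling $x_d$.

(a) Let $\epsilon=e^{-\sigma/3}$ and $I_m=\{k\in[1,2]:|k-\kappa_m|\le\epsilon\sigma^{-2}\}$. At least $c\sigma^{d-1}$ of the $\kappa_m$ lie in $[1,2]$, and their intervals $I_m$ are disjoint by the gap estimate. On each of these intervals \eqref{eq:quasi} gives $\norm{R(k)}_{L^2\to H^s}\ge c\sigma^s/\epsilon$.

(b) For large $n$, set $B\phi_m=\sigma_m\phi_m$ if $n\le\nu_m\le n^2$, and $B\phi_m=0$ otherwise. Choose $\sigma_m\in[\nu_m/3,\nu_m]$ so that the $O(n^4)$ numbers $\nu_m/\sqrt{1+\sigma_m^2}$ are equally spaced across $[1,2]$. Then \eqref{eq:quasi} holds for $v_m$ with $\sigma=\sigma_m$. The argument for (a), with $\epsilon=e^{-n/9}$, bounds the supremum below by $c\sum\nu_m^{-2}\ge c\log n$.

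(c) Take $m_1,m_2$ odd and $\kappa_m\in[1,2]$. Then $|\int_Q\phi_m|\ge c\nu_m^{-2}$, and Green's formula gives
\[
\Big|\int_Dp\,(\Delta+k^2)v_m\Big|=\Big|\int_{\Gamma_1}g\,\partial_{\mathbf n}v_m\Big|=\nu_m^2\Big|\int_Q\phi_m\Big|\int_0^1\sin(\pi x_3)\chi(x_3)e^{-k\sigma x_3}dx_3\ge c\,\sigma^{-2}.
\]
So $\norm p\ge c\sigma^{-2}e^{\sigma/3}$ on $I_m$, and $\int_1^2\norm p^2dk\ge c\sigma^{-6}e^{\sigma/3}$. For fixed $k$, let $\nu_m\to\infty$ and choose $\sigma$ so that $\kappa_m=k$.
\end{proof}

Thus \eqref{eq:intro} has no analogue for $d\ge4$, for $s>0$, or for nonlocal liners. Nor can it be strengthened to a bound at each $k$ or in mean square. These conclusions persist if $\xi_{\rm r}>0$ is required, since a uniform bound on the open half-plane would pass to $\xi=-i/\sigma$ by Fatou's lemma.

\section{Mathematical analyses}\label{sec:analysis}

We return to $d=3$. Unless stated otherwise, $C$ denotes constants that depend only on $D$. Let $r(y)=\mathrm{dist}(y,\Gamma)$. We use the fact that $\Gamma\cap B(x,\ell)$ has area comparable to $\ell^2$ for $x\in\Gamma$ and $\ell\le1$. We also use three inequalities for $v\in H^1(D)$:
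\begin{align}
&\int_D\frac{|v(z)|^2}{|z-x|^2}\,dz\le C\norm v_1^2\qquad(x\in\R^3),\label{eq:H1}\\
&\int_\Gamma\int_D\frac{|v(z)-v(x)|^2}{|z-x|^4}\,dz\,ds(x)\le C\norm v_1^2,\label{eq:H2}\\
&\norm v\le C\norm{r\nabla v}\qquad\text{if $v=0$ where $r\ge r_0$.}\label{eq:H3}
\end{align}
Here $r_0\in(0,1/2]$ is a sufficiently small constant depending on $D$.

Inequality \eqref{eq:H1} is Hardy's inequality in $\R^3$, applied to an extension of $v$. Bi-Lipschitz charts reduce \eqref{eq:H2} to a half-space. There we add and subtract $v(z',0)$ and integrate out the free variable. This leaves $\int z_3^{-2}|v(z)-v(z',0)|^2dz$ and the squared $H^{1/2}$ seminorm of the trace, which are bounded by the one-dimensional Hardy inequality and the trace theorem. Finally, \eqref{eq:H3} follows from $\int_0^\infty|f|^2ds\le4\int_0^\infty s^2|f'|^2ds$, for $f$ of bounded support, applied on the vertical lines of each chart.

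\subsection{Boundary layer analysis}

In a half-space, an interior derivative of a harmonic function can be computed from its Neumann data or from its Dirichlet data by the method of images. The first lemma transfers both formulas to $D$, with errors that are square summable over positions and scales. The change of variables in the proof is the one associated with Dahlberg, Kenig, and Stein (see \cite{Dah}), and the error estimate is an $L^2$ variant of Dorronsoro's theorem \cite{Dor}.

\begin{lem}\label{lem:images}
There is a measurable function $\varepsilon\ge0$, depending only on $D$, with $\int_{\{r\le r_0\}}\varepsilon^2r^{-1}dy\le C$ and the following property. Let $y\in D$ with $r=r(y)\le r_0$, and put $d_y(z)=r+|z-y|$. Let $\zeta$ be real and supported in $B(y,r/2)$, with $\int\zeta=0$ and $|\zeta|\le r^{-5/2}$. Then there are real Lipschitz functions $\psi_\pm$ on $\overline D$, with $\psi_-|_\Gamma=0$, such that
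\begin{equation}\label{eq:psi}
|\psi_\pm|+d_y|\nabla\psi_\pm|\le Cr^{3/2}d_y^{-2}
\end{equation}
and, for all $v\in H^1(D)$,
\begin{align}
|(v,\zeta)-(\nabla v,\nabla\psi_+)|&\le\varepsilon(y)\norm v_1,\label{eq:repN}\\
|(v,\zeta)-(\nabla v,\nabla\psi_-)|&\le\varepsilon(y)\norm v_1+Cr^{3/2}\int_\Gamma d_y^{-3}|v|.\label{eq:repD}
\end{align}
\end{lem}

\begin{proof}
Cover $\Gamma$ by finitely many open balls $B$ such that, in suitable orthonormal coordinates, $D\cap4B=\{x_3>H(x')\}\cap4B$ with $H$ Lipschitz and compactly supported. If $r_0$ is small, these balls cover $\{r\le r_0\}$ and have radii larger than $r_0$. It suffices to treat the points $y$ in one of them. Fix $\chi\in C_c^\infty(4B)$ with $\chi=1$ on $2B$.

Define $H_s$ by $\widehat{H_s}(\omega)=e^{-s^2|\omega|^2}\widehat H(\omega)$, and let $Z(x',s)=\nabla_{x',s}H_s(x')$. The field $Z$ is bounded. With $L=1+2\sup|Z|$, the map
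\[
\Theta(x',s)=(x',\,Ls+H_s(x'))
\]
is bi-Lipschitz from $\R^3_+$ onto $\{x_3>H\}$. It transforms the Dirichlet integral into the form with matrix $A=(\det\Theta')\,\Theta'^{-1}\Theta'^{-T}$. This matrix is uniformly elliptic and is a Lipschitz function of $Z$. Write $y=\Theta(x',s)$, so that $s$ is comparable to $r$, and put $A_0=A(x',s)$.

The function $\tilde\zeta=(\zeta\circ\Theta)\det\Theta'$ has mean zero, is bounded by $Cr^{-5/2}$, and is supported in $\R^3_+$ within distance $Cr$ of $(x',s)$. Let $\Psi$ be its convolution with the fundamental solution of $-\nabla\cdot A_0\nabla$. Let $\iota$ be the linear reflection that fixes $\partial\R^3_+$ and reverses $A_0e_3$, and set $\Psi_\pm=\Psi\pm\Psi\circ\iota$. Then $-\nabla\cdot A_0\nabla\Psi_\pm=\tilde\zeta$ in $\R^3_+$. On the boundary plane, $A_0\nabla\Psi_+\cdot e_3=0$ and $\Psi_-=0$. Because $\tilde\zeta$ has mean zero, $\Psi$ decays like a dipole, so the functions $\Psi_\pm\circ\Theta^{-1}$ satisfy \eqref{eq:psi}. We take $\psi_\pm=\chi\,(\Psi_\pm\circ\Theta^{-1})$.

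With $\tilde v=(\chi v)\circ\Theta$, Green's formula gives
\[
(v,\zeta)=\int_{\R^3_+}A_0\nabla\tilde v\cdot\nabla\Psi_\pm+\int_{\partial\R^3_+}\tilde v\,A_0\nabla\Psi_\pm\cdot e_3 .
\]
The boundary integral vanishes for $\Psi_+$. For $\Psi_-$ it is bounded by the last term of \eqref{eq:repD}. Replacing $A_0$ by $A$ in the volume integral causes an error of at most $C\varepsilon_0(x',s)\norm v_1$, where
\[
\varepsilon_0(x',s)^2=\int_{\R^2}\int_0^\infty\frac{|Z(x'+sa,sb)-Z(x',s)|^2}{(1+|a|+b)^6}\,db\,da .
\]
The volume integral then equals $\int_D\nabla(\chi v)\cdot\nabla(\Psi_\pm\circ\Theta^{-1})$. This differs from $(\nabla v,\nabla\psi_\pm)$ by terms supported where $\nabla\chi\ne0$, and these are at most $Cr^{3/2}\norm v_1$. So \eqref{eq:repN} and \eqref{eq:repD} hold with $\varepsilon=C(\varepsilon_0\circ\Theta^{-1}+r^{3/2})$.

It remains to bound $\iint\varepsilon_0^2\,dx'ds/s$. The Fourier transform of $Z(\cdot,s)$ is $|\omega|\widehat H(\omega)\,\mathbf m(s|\omega|)$, where $\mathbf m(\tau)=(i\omega/|\omega|,-2\tau)e^{-\tau^2}$. We have
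\[
\big|e^{i\tau a\cdot\omega/|\omega|}\mathbf m(b\tau)-\mathbf m(\tau)\big|\le C\min\Big\{(1+|a|+b)\tau,\ 1,\ \frac1{\tau\min(1,b)}\Big\}.
\]
Plancherel's theorem therefore gives
\[
\iint|Z(x'+sa,sb)-Z(x',s)|^2\,\frac{dx'ds}s\le C\big(1+\log(1+|a|+b)+|\log b|\big)\int_{\R^2}|\nabla H|^2 .
\]
The right-hand side is integrable against $(1+|a|+b)^{-6}\,db\,da$.
\end{proof}

The next lemma carries out the summation over length scales. In its application, $e_n(x)$ measures how strongly the modes oscillate at scale $\ell_n$ near $x$. The first hypothesis in \eqref{eq:hyp} says that such oscillation forces all the modes to be small on the boundary near $x$. The second says that small boundary values leave little oscillation at larger scales.

\begin{lem}\label{lem:pack}
Let $\ell_n=2^n\ell_0$ for $0\le n\le n_*$, and define
\[
P_nf(x)=\int_\Gamma\frac{\ell_n\,f(z)}{(\ell_n+|x-z|)^3}\,ds(z)\qquad(x\in\Gamma).
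\]
Let $\B$ be a set of real functions with $\norm v_{H^{1/2}(\Gamma)}\le C_0$. Let $e_n:\Gamma\to[0,C_0]$ be measurable functions with
\begin{equation}\label{eq:hyp}
\sup_{v\in\B}\int_\Gamma e_nv^2\le C_0\ell_n,\qquad e_n(x)\le C_0\ell_n\sup_{v\in\B}\big(P_n|v|(x)\big)^2 .
\end{equation}
Then $\sum_n\int_\Gamma e_n\le C$, where $C$ depends only on $D$ and $C_0$.
\end{lem}

\begin{proof}
The kernel of $P_n$ is symmetric and at most $\ell_n^{-2}$, and $P_n1\le C_1$ with $C_1=C_1(D)$. Put $\kappa=1/(4C_1+C_0)$ and define functions on $\Gamma$ by
\begin{equation}\label{eq:rec}
\theta_0=0,\qquad\theta_{n+1}=\theta_n+\delta_n,\qquad\delta_n=\kappa(1-\theta_n)(P_n\theta_n+e_n).
\end{equation}
By induction, $0\le\theta_n\le\theta_{n+1}\le1$. In particular $\sum_n\delta_n\le1$.

Let $v\in\B$. From $v(x)^2\le2v(z)^2+2|v(x)-v(z)|^2$ we obtain
\[
\int_\Gamma(P_n\theta_n)v^2\le2C_1\int_\Gamma\theta_nv^2+2\ell_n\int_\Gamma\int_\Gamma\frac{|v(x)-v(z)|^2}{|x-z|^3}\le2C_1\int_\Gamma\theta_nv^2+C\ell_n .
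\]
With the first hypothesis, this gives $\int\theta_{n+1}v^2\le\frac32\int\theta_nv^2+C\ell_n$. Since $\ell_{n+1}=2\ell_n$, induction yields $\int\theta_nv^2\le C\ell_n$. As $\delta_m\le\theta_{m+1}$, it follows that
\begin{equation}\label{eq:small}
\int_\Gamma\delta_mv^2\le C\ell_m\qquad(0\le m\le n_*).
\end{equation}

By \eqref{eq:small}, $P_n(\delta_mv^2)\le C\ell_m\ell_n^{-2}$. Also $P_n(v^2)\le C\ell_n^{-1}\norm v_{L^4(\Gamma)}^2\le C\ell_n^{-1}$. We split $|v|$ by means of $1=(1-\theta_n)+\sum_{m<n}\delta_m$ and apply the Cauchy--Schwarz inequality to each piece:
\[
\ell_n^{1/2}P_n|v|\le C\big(P_n(1-\theta_n)\big)^{1/2}+C\sum_{m<n}2^{(m-n)/2}(P_n\delta_m)^{1/2}.
\]
The right-hand side does not depend on $v$. So the second hypothesis gives
\[
e_n\le CP_n(1-\theta_n)+C\sum_{m<n}2^{(m-n)/2}P_n\delta_m .
\]
We use this bound in the last term of $e_n=(1-\theta_n)e_n+\theta_ne_n$. By the symmetry of $P_n$ and \eqref{eq:rec},
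\[
\int_\Gamma e_n\le C\int_\Gamma(1-\theta_n)(e_n+P_n\theta_n)+C\sum_{m<n}2^{(m-n)/2}\int_\Gamma\delta_m\le C\sum_{m\le n}2^{(m-n)/2}\int_\Gamma\delta_m .
\]
Summing over $n$ and using $\sum_m\delta_m\le1$ completes the proof.
\end{proof}

The number of modes with $k_j$ in a given band has no bound independent of the liner, and it may be infinite. Their total $L^2$ mass does have such a bound.

\begin{prop}\label{prop:key}
For every $\Gamma_1$, every elementary law, and every $K\ge1$, the modes of Section~\ref{sec:modal} satisfy
\[
\sum_{K/2\le k_j\le4K}\norm{w_j}^2\le CK^3 .
\]
\end{prop}

\begin{proof}
It suffices to sum over a finite set of these indices. For a real vector $c=(c_j)$ on this set, write $u_c=\sum c_ju_j$ and $q_c=\sum c_jq_j$. Orthonormality gives $\norm{\nabla u_c}^2+\norm{\sum c_jk_ju_j}^2+\norm{q_c}_\Gamma^2=|c|^2$. Applying this also to $(c_j/k_j)$ and $(c_jk_j)$, we find
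\begin{equation}\label{eq:bessel}
\norm{u_c}_1+K\norm{u_c}+K^{-1}\norm{\Delta u_c}+\norm{q_c}_\Gamma\le C|c| .
\end{equation}
Let $\B=\{u_c:|c|\le1\}$. For real $\zeta\in L^2(D)$ we have $\sum_j(u_j,\zeta)^2=\max_{v\in\B}(v,\zeta)^2$.

\emph{Step 1: reduction to a boundary layer.}
Fix a radial $\varphi\in C_c^\infty(B(0,1/2))$ with $\varphi\ge0$ and $\int\varphi=1$. Put $\varphi_{y,s}(z)=s^{-3}\varphi((z-y)/s)$ and $\ell_*=r_0/K$. For $s\le\min\{r(y),\ell_*\}$, the mean value formula for the Helmholtz equation gives
\begin{equation}\label{eq:mean}
(u_j,\varphi_{y,s})=t_ju_j(y),\qquad t_j=\int\varphi(z)\frac{\sin(k_js|z|)}{k_js|z|}\,dz\in[\tfrac12,1].
\end{equation}
The same formula holds for $\partial_iu_j$. Taking $s=\ell_*/2$ and using \eqref{eq:bessel}, we obtain
\[
\sum_ju_j(y)^2\le CK^{-2}\ell_*^{-3}\le CK\qquad\text{if }r(y)\ge\ell_*/2.
\]
Now apply \eqref{eq:H3} to $u_j\min\{1,[2-2r/\ell_*]^+\}$ and sum over $j$. The result is
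\begin{equation}\label{eq:reduce}
\sum_j\norm{u_j}^2\le CK+C\int_{\{r\le\ell_*\}}\frac{e(y)}{r(y)}\,dy,\qquad e(y)=r(y)^3\sum_j|\nabla u_j(y)|^2 .
\end{equation}
Since $\norm{w_j}\le4K\norm{u_j}$, it remains to bound the integral in \eqref{eq:reduce} by $C$.

\emph{Step 2: two bounds for $e(y)$.}
Let $r=r(y)\le\ell_*$. By \eqref{eq:mean} for the derivatives, there are an index $i$ and a function $v\in\B$ such that
\[
e(y)^{1/2}\le C(v,\zeta),\qquad\zeta=r^{3/2}\,\partial_i\varphi_{y,r}/\sup|\nabla\varphi| .
\]
Integration by parts shows that $e(y)\le C$. Lemma~\ref{lem:images} applies to $\zeta$. By \eqref{eq:psi} we have $\norm{\psi_\pm}\le Cr$, and hence $|(\Delta v,\psi_\pm)|\le CKr$. Also $N(v,\psi_-)=0$, because $\psi_-\in H^1_0(D)$. So there is $C_*=C_*(D)$ with
\[
e(y)^{1/2}\le C_*\min\Big\{|N(v,\psi_+)|,\ r^{3/2}\int_\Gamma d_y^{-3}|v|\Big\}+C_*\big(\varepsilon(y)+Kr\big).
\]
Call $y$ \emph{active} if $e(y)^{1/2}>2C_*(\varepsilon(y)+Kr)$. The other points contribute at most
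\[
C\int_{\{r\le\ell_*\}}\big(\varepsilon^2r^{-1}+K^2r\big)\,dy\le C
\]
to the integral in \eqref{eq:reduce}. At an active point,
\begin{equation}\label{eq:two}
e(y)^{1/2}\le C|N(v,\psi_+)|\qquad\text{and}\qquad e(y)^{1/2}\le Cr^{3/2}\int_\Gamma d_y^{-3}|v| .
\end{equation}

Fix $n_*$, and let $\ell_n=2^{n-n_*}\ell_*$ for $0\le n\le n_*$. Let $L_n$ be the set of active points with $\ell_n/2<r\le\ell_n$, and define
\[
e_n(x)=\sup\{e(y):y\in L_n,\ |y-x|<2\ell_n\}\qquad(x\in\Gamma),
\]
with $\sup\emptyset=0$. This function is lower semicontinuous and at most $C$. For $y\in L_n$ the set $\Gamma\cap B(y,2\ell_n)$ has area at least $\ell_n^2/C$, so Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_{L_n}\frac er\,dy\le C\int_\Gamma e_n .
\end{equation}
If $y\in L_n$ and $|y-x|<2\ell_n$, then $d_y(z)$ is comparable to $\ell_n+|z-x|$. The second bound in \eqref{eq:two} therefore gives the second hypothesis in \eqref{eq:hyp}.

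\emph{Step 3: the first hypothesis in \eqref{eq:hyp}.}
Fix $u=u_a$ with $|a|\le1$, and let $\ell=\ell_n$. Let $x\in\Gamma$ be a point where the trace $u(x)$ is defined, and put $\varrho(z)=\ell+|z-x|$. Take any $y\in L_n$ with $|y-x|<2\ell$. Let $v=u_c$, with $|c|\le1$, and $\psi=\psi_+$ be as in \eqref{eq:two}. Set $c'_j=c_jk_j/K$ and $a'_l=a_lK/k_l$, so that $|c'|\le4$ and $|a'|\le2$. Multiplying \eqref{eq:local} by $c_ja_l$ and summing, we obtain
\[
u(x)N(v,\psi)=N(u_{a'},u_{c'}\psi)+\int_\Gamma(q_{c'}\cdot q_{a'}-q_c\cdot q_a)\psi-N\big(v,(u-u(x))\psi\big).
\]
By \eqref{eq:psi}, the three terms on the right are bounded by $C\ell^{3/2}$ times, respectively,
\begin{gather*}
\int_D\varrho^{-2}\Big(|\nabla u_{a'}|\big(|\nabla u_{c'}|+\varrho^{-1}|u_{c'}|\big)+|\Delta u_{a'}||u_{c'}|\Big),\qquad
\int_\Gamma\varrho^{-2}\big(|q_{c'}||q_{a'}|+|q_c||q_a|\big),\\
\int_D\varrho^{-2}\Big(|\nabla v||\nabla u|+\big(\ell^{-1}|\nabla v|+|\Delta v|\big)|u-u(x)|\Big).
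\end{gather*}
We apply the Cauchy--Schwarz inequality, and estimate every factor that depends on $c$ by \eqref{eq:bessel}, \eqref{eq:H1}, and $K\le\ell^{-1}$. With the first bound in \eqref{eq:two}, this gives
\[
e(y)\,u(x)^2\le C\ell^3\Big(\int_D\varrho^{-4}E_D^2+\int_\Gamma\varrho^{-4}E_\Gamma^2\Big)+C\ell\int_D\varrho^{-4}|u-u(x)|^2,
\]
where $E_D=|\nabla u|+|\nabla u_{a'}|+K^{-1}|\Delta u_{a'}|$ and $E_\Gamma=|q_a|+|q_{a'}|$.

The right-hand side does not depend on $y$, so we may replace $e(y)$ by $e_n(x)$. The functions $E_D$ and $E_\Gamma$ do not depend on $x$, and $\norm{E_D}+\norm{E_\Gamma}_\Gamma\le C$ by \eqref{eq:bessel}. We integrate over $x$, using \eqref{eq:H2} and
\[
\int_\Gamma(\ell+|z-x|)^{-4}ds(x)\le C\ell^{-2}\qquad(z\in\overline D).
\]
The result is $\int_\Gamma e_nu^2\le C\ell_n$, as required.

Lemma~\ref{lem:pack} and \eqref{eq:fubini} now give $\sum_n\int_{L_n}e/r\le C$, with $C$ independent of $n_*$. Letting $n_*\to\infty$ bounds the integral in \eqref{eq:reduce}.
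\end{proof}

\subsection{Well-posedness analysis}

For $F\in V_0'$, let $\norm F_{*,K}$ be the norm dual to $(\norm{\nabla\phi}^2+K^2\norm\phi^2)^{1/2}$.

\begin{thm}\label{thm:main}
Let $D\subset\R^3$ be a bounded connected Lipschitz domain and let $k_0>0$. There is a constant $C=C(D,k_0)$ with the following property. For every measurable $\Gamma_1\subset\Gamma$ of positive area and every passive law $\eta$, the operator $\A_k:V_0\to V_0'$ is invertible for almost every $k>0$. Moreover, for all $K\ge k_0$, $t>0$, and $F\in V_0'$,
\begin{align}
\PP_K\big\{k^2\norm{R(k)}_{L^2(D)\to L^2(D)}>t\big\}&\le CK^3/t,\label{eq:main1}\\
\PP_K\big\{k\norm{R(k)F}>t\norm F_{*,K}\big\}&\le CK^{3/2}/t.\label{eq:main2}
\end{align}
\end{thm}

\begin{proof}
After a dilation we may assume that $k_0=1$. The Hilbert transform is of weak type $(1,1)$ on functions with values in a separable Hilbert space, with an absolute constant \cite[Section~5.6]{Gra}. Consequently, for vectors $c_j$ in such a space, real numbers $k_j$, and $\tau>0$,
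\begin{equation}\label{eq:weak}
\Big|\Big\{k\in\R:\Big\lVert\sum_j\frac{c_j}{k_j-k+i\tau}\Big\rVert>t\Big\}\Big|\le\frac Ct\sum_j\norm{c_j}.
\end{equation}
Indeed, the sum is a fixed linear combination of the Poisson integral at height $\tau$ of the point masses $c_j$ at $k_j$ and of its Hilbert transform.

Suppose first that $\eta$ is elementary. Let $0<\tau\le1$ and $k\in[K,2K]$, and consider the series \eqref{eq:expansion} for $S(k-i\tau)$. For $k_j\notin[K/2,4K]$ the scalar factors have modulus at most $6$. By orthonormality, these terms form an operator of norm at most $6$. To the remaining terms we apply \eqref{eq:weak} and Proposition~\ref{prop:key}, in two ways.

For the operator $h\mapsto S(k-i\tau)(0,h)$ we take $c_j=(\cdot,w_j)w_j$ in the space of Hilbert--Schmidt operators. Then $\sum\norm{c_j}=\sum\norm{w_j}^2\le CK^3$. For a fixed pair with $\norm{\nabla f}^2+\norm h^2\le1$ we take $c_j=\langle(f,h,0),\Phi_j\rangle w_j$ in $L^2(D)$. Then $\sum\norm{c_j}\le CK^{3/2}$ by the Cauchy--Schwarz and Bessel inequalities. Since $|k-i\tau|\le3K$, we obtain
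\[
\PP_K\big\{\norm{S(k-i\tau)(0,\cdot)}_{L^2\to L^2}>t\big\}\le\frac{CK^3}t,\qquad
\PP_K\big\{\norm{S(k-i\tau)(f,h)}>t\big\}\le\frac{CK^{3/2}}t
\]
for $t\ge12$. For $t<12$ both bounds are trivial.

By the Riesz theorem, $F(\phi)=(\nabla f,\nabla\phi)+K(h,\phi)$ for some $f,h$ with $\norm{\nabla f}^2+\norm h^2=\norm F_{*,K}^2$. For $z\in\C_-$, Lemma~\ref{lem:modal} gives
\[
z^2R(z)|_{L^2}=S(z)(0,\cdot),\qquad zR(z)F=S(z)(f,0)+(K/z)S(z)(0,h).
\]
So \eqref{eq:main1} and \eqref{eq:main2} hold with $R(k-i\tau)$ in place of $R(k)$, uniformly in $\tau$ and in the elementary law.

Now let $\eta$ be any passive law. The solution operators for the laws $\eta_n$ of Lemma~\ref{lem:dense} converge in norm at each point of $\C_-$. By Fatou's lemma, the two estimates for $R(k-i\tau)$ hold for $\eta$ as well.

It remains to let $\tau\to0$. For almost every $k>0$ we have $\A_{k-i/n}\to\A_k$ in norm and, again by Fatou's lemma,
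\[
\liminf_{n\to\infty}\norm{R(k-i/n)}_{L^2\to L^2}<\infty.
\]
Here we use that $k_0$ was arbitrary. Fix such a $k$. As $\A_k$ is a compact perturbation of an isomorphism, there is a constant $C'$, depending on the problem, with $\norm u_1\le C'(\norm{\A_ku}_{V_0'}+\norm u)$. For large $n$ the same holds for $\A_{k-i/n}$, with $2C'$. Hence, for each $h\in L^2(D)$, a subsequence of $R(k-i/n)h$ converges weakly in $V_0$, and its limit solves $\A_ku=h$.

The range of $\A_k$ is thus closed and contains the dense subspace $L^2(D)$. The index is zero, so $\A_k$ is invertible. It follows that $R(k-i/n)\to R(k)$ in norm, and Fatou's lemma gives \eqref{eq:main1} and \eqref{eq:main2}.
\end{proof}

\begin{rem}
The right-hand sides of \eqref{eq:main1} and \eqref{eq:main2} are optimal up to the constant. Take $\Gamma_1=\Gamma$ on a box with simple Dirichlet eigenvalues. For large $K$, the number $n$ of eigenfrequencies $k_j$ in $(K,2K)$ is at least $cK^3$. As $t\to\infty$, each contributes a separate interval of length about $k_j/t$ to the set in \eqref{eq:main1}. For \eqref{eq:main2}, let $F$ be $Kn^{-1/2}$ times the sum of their normalized eigenfunctions. The intervals then have length at least $cKn^{-1/2}/t$.
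\end{rem}

\begin{rem}
The exceptional set of wavenumbers depends on the liner, and by Proposition~\ref{prop:examples}(c) it must. This is what the design problem needs, since the liner is chosen before $k$ is drawn.
\end{rem}

\subsection{Analysis of the optimization problem}

\begin{thm}\label{thm:opt}
Consider the model \eqref{eq:YG} under the assumptions of Section~\ref{sec:problem}.

{\rm(a)} For all $\xi\in\Xi$, $K\ge k_0$, and $t>0$,
\[
\PP_K\big\{\norm p>t|\mu|\norm G_1\big\}\le C(D,k_0)\,K/t .
\]
In particular, if $k$ is uniform on $[K,2K]$ and $|\mu|\le\mu_0$, then
\[
\sup_{\xi\in\Xi}\mathrm{VaR}_\beta[X_\xi]\le\frac{C(D,k_0)\,K^2\mu_0^2\norm G_1^2}{\gamma_{\rm p}(1-\beta)^2}.
\]

{\rm(b)} If $\xi_n\to\xi$ in $\Xi$, then $\norm{p(\cdot,\vartheta;\xi_n)-p(\cdot,\vartheta;\xi)}\to0$ in probability.

{\rm(c)} For every $\beta\in(0,1)$ and $\gamma\ge0$, the functional $J$ attains a finite minimum on $\Xi\times\R$.
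\end{thm}

\begin{proof}
(a) In \eqref{eq:lift} we may replace $G$ by $G_K=[1-Kr]^+G$, which has the same trace. Since $\int_{\{r<1/K\}}|G|^2\le CK^{-1}\norm G_1^2$, we have
\[
\norm{\nabla G_K}+K\norm{G_K}\le CK^{1/2}\norm G_1 .
\]
Apply \eqref{eq:main2} to the two functionals $(\nabla G_K,\nabla\cdot)$ and $K^2(G_K,\cdot)$, with $t$ replaced by $cK^{1/2}t$. As $\norm{G_K}\le\norm G_1$, this proves the estimate for $t\ge2$. It is trivial for $t<2$.

(b) If $\xi\ne0$, the operators $\A_k$ converge in norm, and the solutions converge at every $k>0$. So let $\xi_n\to0$, with $\xi_n\ne0$. Write $R_n(k)$ for the solution operator at $\xi_n$, and $R_0(k)$ for that at $\xi=0$. The latter acts on $V_0'$ by restricting functionals to $V_{00}=\{\phi\in V_0:\phi|_{\Gamma_2}=0\}$.

We first show that $R_n(-i)\to R_0(-i)$ strongly, as operators from $V_0'$ to $V_0$. For $u_n=R_n(-i)F$ we have
\[
\norm{u_n}_1^2+\int_{\Gamma_4}|u_n|^2+\frac1{\xi_n}\int_{\Gamma_2}|u_n|^2=F(u_n).
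\]
The real part shows that $\norm{u_n}_1\le\norm F_{V_0'}$. The identity itself then gives $\int_{\Gamma_2}|u_n|^2=O(|\xi_n|)$. So every weak limit point $u$ lies in $V_{00}$, and testing with $V_{00}$ shows that $u=R_0(-i)F$. The real part also gives
\[
\limsup_n\Big(\norm{u_n}_1^2+\int_{\Gamma_4}|u_n|^2\Big)\le\Re F(u)=\norm u_1^2+\int_{\Gamma_4}|u|^2,
\]
so the convergence is strong.

The operator $\mathcal E_k=\A_k-ik\A_{-i}:V_0\to V_0'$ has no boundary term and does not depend on $\xi$. Put
\[
u(k)=R_0(k)F_k,\qquad Y(k)=\frac{F_k-\mathcal E_ku(k)}{ik},\qquad v_n(k)=\big(R_n(-i)-R_0(-i)\big)Y(k).
\]
Then $u=R_0(-i)Y$, and hence $u+v_n=R_n(-i)Y$. For the impedance $\xi_n$ it follows that $\A_k(u+v_n)=F_k+\mathcal E_kv_n$. Therefore
\begin{equation}\label{eq:diff}
R_n(k)F_k-R_0(k)F_k=v_n(k)-R_n(k)\mathcal E_kv_n(k).
\end{equation}

Fix $k_1>0$, and take $\delta<k_1/4$ so small that $Y$ is holomorphic near the disc $|k-k_1|\le2\delta$. On this disc, $v_n$ is uniformly bounded and tends to $0$ pointwise in $V_0$. Cauchy's formula and dominated convergence give
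\[
\mathcal E_kv_n(k)=\sum_{m\ge0}(k-k_1)^mF_{n,m},\qquad\norm{F_{n,m}}_{V_0'}\le\epsilon_n(2\delta)^{-m},\qquad\epsilon_n\to0.
\]
Let $I=(k_1-\delta,k_1+\delta)$. Integrating \eqref{eq:main2} in $t$ shows that $\int_I\norm{R_n(k)F}^{1/2}dk\le C'\norm F_{V_0'}^{1/2}$, with $C'$ independent of $n$ and $F$. Since the square root is subadditive,
\[
\int_I\norm{R_n(k)\mathcal E_kv_n(k)}^{1/2}dk\le C'\sum_{m\ge0}(2^{-m}\epsilon_n)^{1/2}\to0 .
\]
So the $L^2(D)$ norm of \eqref{eq:diff} tends to $0$ locally in measure on $(0,\infty)$. As $k$ has a density and $\mu$ is bounded, (b) follows.

(c) By (b) and Fatou's lemma, $J$ is lower semicontinuous on $\Xi\times\R$. Since $X_\xi\ge0$, we have $2J\ge\max\{\alpha,-\alpha\beta/(1-\beta)\}$. The sublevel sets of $J$ are therefore compact. For $\xi=1$, the operator $\A_k$ is invertible and continuous for all $k\ge0$. Hence $X_1$ is bounded on $\Lambda$, and $J(1,0)<\infty$.
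\end{proof}

\begin{rem}
Part (c) cannot be obtained from continuity of the state at each $\vartheta$ or in mean square. In the example of Proposition~\ref{prop:examples}(c), both fail at $\xi=0$. If $k$ is uniform on $[1,2]$ and independent of $\mu$ in that example, then the mean of $X_\xi$, and hence its CVaR, is unbounded in every neighborhood of $\xi=0$. Every quantile stays bounded by part (a).
\end{rem}

\section{Concluding remarks}

We have strengthened the well-posedness theorem of \cite{YG} to a quantitative estimate in the random wavenumber, with one constant for all passive, locally reacting liners on a given Lipschitz domain. Explicit examples show that the dimension cannot be raised, the norm cannot be strengthened to $H^s$, and locality cannot be dropped. The estimate also controls the limit $\xi\to0$, which gives an optimal impedance in the closed half-plane with no assumed stability bound.

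Some questions are not addressed. The minimizer in Theorem~\ref{thm:opt} is not shown to have positive resistance, and only constant impedances are optimized. The results concern the continuous problem without mean flow. We do not know whether finite element or reduced-order solutions satisfy a tail bound that is uniform in both the liner and the discretization.

\end{document}
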